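# Geodesic Convexity from Approximate Interpolation: Sharp Rates on General Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent generative models such as GCL-FM try to make a set geodesically convex by penalizing interpolants that leave it. In Euclidean space this is justified by the theorems of Carathéodory and Hyers–Ulam. We determine what replaces these theorems on a Riemannian manifold. Let $S$ be a compact subset of a regular ball in a smooth $n$-manifold. If all geodesics between points of $S$ stay within $\delta$ of $S$, then the convex hull of $S$ lies within $C\sqrt{n\delta}$ of $S$. For every $S$, $m$ rounds of geodesic interpolation approximate the hull to within $Cn/m$. On symmetric spaces with bounded curvature, $C$ is independent of the dimension. Both exponents are optimal on every manifold of nonconstant curvature with $n\ge3$, even if barycenters of arbitrarily many points replace geodesic interpolants. On these manifolds the Carathéodory number is infinite. Thus any better exponent, or any finite Carathéodory number, forces constant curvature.

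## 1. Introduction

Pullback methods compute geodesics and transport paths in a latent manifold and decode them to data space (Diepeveen, 2024; de Kruiff et al., 2024). They need the encoded data set $S$ to be geodesically convex. The GCL-FM framework (Anonymous, n.d.) trains for this property by penalizing sampled interpolants that fall outside $S$. Training only makes the penalty small. The underlying question is therefore one of stability: *how far from convex can a set be if it is almost closed under interpolation?*

In Euclidean space the answer is linear in the defect, because Carathéodory's theorem produces the hull in boundedly many rounds of interpolation. The GCL-FM analysis appeals to the same principle on manifolds. However, on a generic manifold the iteration need not terminate (Lytchak & Petrunin, 2022). To our knowledge, no convergence rate and no Hölder stability estimate were known in nonconstant curvature, even for positive definite matrices.

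*Table 1. Worst-case behavior in a fixed regular ball, $n\ge3$. The lower bounds are exact for analytic metrics, including all symmetric spaces. For smooth metrics they hold with an arbitrarily small loss in the exponent.*

| | Distance to the hull at defect $\delta$ | Error after $m$ rounds | Carathéodory number |
|---|---|---|---|
| Constant curvature (classical) | $\Theta(\delta)$ | $0$ for $m\ge\log_2(n+1)$ | $n+1$ |
| Every other metric (this paper) | $\Theta(\sqrt\delta)$ | $\Theta(1/m)$ | $\infty$ |

We find the sharp exponents for every metric in dimension at least three, as shown in Table 1. **The contributions** are the following.

(1.) We prove a square-root stability theorem for convex sets, and a corresponding Hyers–Ulam theorem for functions. Only pairwise interpolants need to be controlled.

(2.) We prove that iterated interpolation converges to the hull at rate $O(n/m)$, uniformly over all sets.

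(3.) We show that nonconstant curvature always makes both rates sharp and the Carathéodory number infinite. No genericity is assumed.

## 2. Related Works

**Approximate Convexity.** Hyers & Ulam (1952) showed that an approximately convex function on a convex subset of $\mathbb R^n$ is close to a convex one, with error linear in the defect. Dilworth et al. (1999) found the sharp Euclidean constant for sets, which is about $\log_2 n$. Like them, we pass from sets to distance functions. Bowditch (1994) proved a large-scale statement in pinched negative curvature: the hull of a quasiconvex set stays within bounded distance of it.

**Convex Hulls on Manifolds.** Iterated interpolation is the standard construction of the hull (Fletcher et al., 2009; Bërdëllima, 2021). Ledyaev et al. (2006) conjectured that a version of it terminates in nonpositive curvature. Lytchak & Petrunin (2022) showed that termination fails for generic metrics, and Qiu (2026) gave explicit counterexamples. The key lemma of Lytchak and Petrunin is a curvature obstruction to a geodesic running in a convex hypersurface. Our Lemma A.4 is a quantitative form of that obstruction. In general CAT(0) spaces the hull of three points need not be totally bounded (Goodwin, 2026), so no rate exists there. Boukhateb et al. (2026) prove a Carathéodory theorem for the set of barycenters of $S$. In our terms this concerns a single round of averaging.

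**Convex Latent Spaces.** Proposition 4.4 of the GCL-FM paper states a bound $\delta_k+O((k+1)^{-1/2})$ for $k<\dim S$, where $\delta_k$ is a defect for geodesic simplices. This bound does not vanish with the defect. Its proof also uses $\log_p(\operatorname{conv}S)\subset\operatorname{conv}(\log_pS)$, which can fail for two points on a sphere (compare Kristály et al., 2014). We do not use that proposition.

**Regularization.** Our upper bound combines inf-sup convolution (Lasry & Lions, 1986; Azagra & Ferrera, 2014), mollification of approximate subsolutions as in the analysis of monotone schemes (Krylov, 2000), and gluing by maxima (Richberg, 1968). The new step is to mollify between an inf-convolution and its inverse, at a parameter that stays fixed as $\delta\to0$. Passing to the Euclidean cone to remove positive curvature is standard, and is also used by Boukhateb et al. (2026).

## 3. Preliminaries

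### 3.1. Regular Balls

Let $(M,\mathfrak g)$ be a complete smooth $n$-manifold with sectional curvature at most $1$ and injectivity radius at least $\pi$. Then $M$ is CAT(1) (Bridson & Haefliger, 1999, II.1A.6 and II.4.9). Throughout, $B$ is a closed ball with center $o$ and radius $0<R<\pi/2$. Any two points of $B$ are joined by a unique shortest geodesic, and it lies in $B$. After rescaling, this covers every ball in a Hadamard manifold, every ball smaller than a hemisphere in a sphere, and small balls in any manifold.

A metric is *$\Lambda$-regular* at $p$ if there is a chart centered at $p$, defined on a Euclidean ball of radius $1/\Lambda$, in which $\Lambda^{-1}I\le\mathfrak g\le\Lambda I$ and the derivatives of $\mathfrak g$ up to order six have multilinear operator norm at most $\Lambda$. By compactness we may fix one $\Lambda$ for all points of $B$.

On a symmetric space with $|\sec|\le1$ and injectivity radius at least $\pi$, $\Lambda$ can be taken to be an absolute constant. Indeed, in normal coordinates $\mathfrak g_x$ is a universal power series in the Jacobi operator $\mathrm{Rm}(\cdot,x)x$.

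### 3.2. Hulls and Defects

For nonempty $S\subset B$, let $JS$ be the union of the shortest geodesics between points of $S$. The convex hull is $\operatorname{conv}S=\bigcup_mJ^mS$, and its closure is $\overline{\operatorname{conv}}\,S$. We also set

$$\operatorname{Bar}S=\{a\in\overline{\operatorname{conv}}\,S:\ 0\in\operatorname{conv}(\log_aS)\subset T_aM\}.$$

Then $S\subset JS\subset\operatorname{Bar}S$. The center of mass of finitely many weighted points of $B$ is unique and lies in their closed hull (Afsari, 2011). Hence $\operatorname{Bar}S$ contains all barycenters of points of $S$.

With $d_H$ the Hausdorff distance, the two *defects* of $S$ are

$$\delta(S)=d_H(S,JS)\ \le\ \delta_{\rm bar}(S)=d_H(S,\operatorname{Bar}S).$$

Each GCL-FM defect $\delta_k$ is at least $\delta(S)$.

A function $f$ is *$\delta$-convex* if $f(\gamma(t))\le(1-t)f(\gamma(0))+tf(\gamma(1))+\delta$ for every shortest geodesic $\gamma:[0,1]\to\operatorname{dom}f$ and every $t\in[0,1]$.

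## 4. Main Results

All proofs are in Appendix A.

### 4.1. Stability and Convergence

**Theorem 4.1.** *There is $C=C(\Lambda,R)$ such that every nonempty compact $S\subset B$ satisfies*
$$d_H(S,\operatorname{conv}S)\le C\sqrt{n\,\delta(S)}.$$

**Theorem 4.2.** *There is $C=C(\Lambda,R)$ such that every nonempty compact $S\subset B$ and every $m\ge1$ satisfy*
$$d_H(J^mS,\operatorname{conv}S)\le Cn/m.$$

Both follow from a Hyers–Ulam theorem. It applies in particular to any compact convex subset of a Hadamard manifold.

**Theorem 4.3.** *Let $K$ be a compact convex subset of a complete CAT(0) space $X$. Suppose that near $K$ the space $X$ is a smooth Riemannian $n$-manifold, $\Lambda$-regular at each point of $K$. For every $1$-Lipschitz $\delta$-convex $f:K\to\mathbb R$ there is a continuous convex $v:K\to\mathbb R$ with*
$$|f-v|\le C(\Lambda,\operatorname{diam}K)\sqrt{n\delta}.$$

The idea is as follows. Mollifying $f$ at scale $r$ changes its values by order $r$ and leaves a Hessian error of order $\delta/r^2$, which suggests only $\delta^{1/3}$. An inf-convolution with fixed parameter makes the function behave like a $C^{1,1}$ function at scale $r$, so mollification costs only $r^2$. It also turns convexity into a semilinear Hessian inequality. This inequality survives mollification up to $O(r^2)$, which lets us undo the inf-convolution afterwards.

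### 4.2. Sharpness and Rigidity

**Theorem 4.4.** *Let $n\ge3$, and suppose the sectional curvature is not constant on $B$.*

*(i) If $\mathfrak g$ is real analytic, there is $c>0$ such that for every $t\in(0,1]$ some compact $S_t\subset B$ satisfies*
$$\delta_{\rm bar}(S_t)\le t^2,\qquad d_H(\operatorname{Bar}^mS_t,\operatorname{conv}S_t)\ge ct\quad\text{for }0\le m\le1/t.$$
*Moreover, a single compact set $S_*$ satisfies $d_H(\operatorname{Bar}^mS_*,\operatorname{conv}S_*)\ge c/m$ for all $m\ge1$.*

*(ii) If $\mathfrak g$ is only smooth, then for every $\gamma>0$ and all sufficiently small $t$, such sets $S_t$ exist with $t^{1+\gamma}$ in place of $ct$.*

Since $J^mS\subset\operatorname{Bar}^mS$, the exponents in Theorems 4.1 and 4.2 are optimal. Barycenters of higher order do not improve them.

**Theorem 4.5.** *Let $n\ge3$, and suppose the sectional curvature is not constant on $B$. For every $k$ there are a compact $S\subset B$ and a point of $\operatorname{conv}S$ that lies in the closed convex hull of no $k$ points of $S$.*

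**Corollary 4.6.** *For $n\ge3$ the following are equivalent, where $S$ ranges over the nonempty compact subsets of $B$.*

1. *The sectional curvature is constant on $B$.*
2. *There are $C$ and $\alpha>1/2$ with $d_H(S,\operatorname{conv}S)\le C\delta(S)^\alpha$ for all $S$.*
3. *There are $C$ and $\beta>1$ with $d_H(J^mS,\operatorname{conv}S)\le Cm^{-\beta}$ for all $S$ and $m\ge1$.*
4. *There is $k$ such that, for all $S$, each point of $\operatorname{conv}S$ lies in the closed hull of $k$ points of $S$.*

## 5. Examples

**Latent Manifolds.** Euclidean space, spheres and real hyperbolic spaces obey the linear law. The square-root law is exact for positive definite matrices of size at least two with the affine-invariant metric. It is also exact for complex projective and complex hyperbolic spaces of complex dimension at least two, and for products such as $\mathbb S^2\times\mathbb R$ and $\mathbb H^2\times\mathbb H^2$. On each of these spaces, guaranteeing distance $\epsilon$ to the hull requires a defect of order $\epsilon^2$, and a pairwise defect of that order suffices.

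**A Model Surface.** The following calculation illustrates the lower bound and is not used in the proof. Curvature adds a term such as $x_2\,dx_1^2$ to the second fundamental form of a graph $z=u(x_1,x_2)$. For $u=\frac12(x_2-\frac12x_1^2)^2-\frac1{24}x_1^4$,
$$D^2u+x_2\,dx_1^2=(dx_2-x_1\,dx_1)^2.$$
This surface is convex and has a flat direction at every point, but the flat directions follow parabolas. A tangent segment of length $\ell$ therefore separates from it by at least order $\ell^4$. A smooth dent of depth $\epsilon$ is filled in by the hull. A single interpolation detects only about $\max_\ell(\epsilon\ell^2-\ell^4)=\epsilon^2/4$.

## 6. Conclusion and Limitation

Approximate closure under interpolation implies approximate convexity in every regular ball. In dimension at least three, the optimal stability exponent is $1$ in constant curvature and $1/2$ otherwise.

We do not claim that the dependence on $n$ is optimal. For nonanalytic metrics the lower bounds identify the exponents but not the exact order. The upper bounds apply to the tangent-space simplices of GCL-FM, but the lower bounds concern geodesics and true barycenters, which those simplices approximate. Finally, our defects are suprema, so bounding them by an expected training loss needs a sampling assumption.

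## Impact Statement

This work is theoretical. It identifies which geometric guarantees interpolation-based training can provide.

## References

Afsari, B. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.*, 139, 2011.

Anonymous. Flow matching on general manifolds via pulling back geodesic convex latent manifolds. ICML submission, n.d.

Azagra, D. and Ferrera, J. Regularization by sup-inf convolutions on Riemannian manifolds: an extension of Lasry–Lions theorem to manifolds of bounded curvature. arXiv:1401.5053, 2014.

Bërdëllima, A. Compact sets and the closure of their convex hulls in CAT(0) spaces. arXiv:2109.06002, 2021.

Boukhateb, Y., Brunel, V.-E., and Stromme, A. J. Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909, 2026.

Bowditch, B. H. Some results on the geometry of convex hulls in manifolds of pinched negative curvature. *Comment. Math. Helv.*, 69, 1994.

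Bridson, M. R. and Haefliger, A. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

de Kruiff, F., Bekkers, E., Öktem, O., Schönlieb, C.-B., and Diepeveen, W. Pullback flow matching on data manifolds. arXiv:2410.04543, 2024.

Diepeveen, W. Pulling back symmetric Riemannian geometry for data analysis. arXiv:2403.06612, 2024.

Dilworth, S. J., Howard, R., and Roberts, J. W. Extremal approximately convex functions and estimating the size of convex hulls. *Adv. Math.*, 148, 1999.

Fletcher, P. T., Moeller, J., Phillips, J. M., and Venkatasubramanian, S. Computing hulls and centerpoints in positive definite space. arXiv:0912.1580, 2009.

Goodwin, A. A finite set with noncompact closed convex hull in a Hadamard space. arXiv:2609.06455, 2026.

Hyers, D. H. and Ulam, S. M. Approximately convex functions. *Proc. Amer. Math. Soc.*, 3, 1952.

Kristály, A., Li, C., López, G., and Nicolae, A. What do "convexities" imply on Hadamard manifolds? arXiv:1408.0591, 2014.

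Krylov, N. V. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields*, 117, 2000.

Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

Ledyaev, Yu. S., Treiman, J. S., and Zhu, Q. J. Helly's intersection theorem on manifolds of nonpositive curvature. *J. Convex Anal.*, 13, 2006.

Lytchak, A. and Petrunin, A. About every convex set in any generic Riemannian manifold. *J. Reine Angew. Math.*, 782, 2022.

Qiu, H. Riemannian convex bodies with a boundary geodesic segment. arXiv:2611.02355, 2026.

Richberg, R. Stetige streng pseudokonvexe Funktionen. *Math. Ann.*, 175, 1968.

## A. Proofs for Theoretical Results

### A.1. Proof for Theorem 4.3

Put $r=(n\delta)^{1/4}$, so that $\sqrt\delta\le r^2$. We may assume $0<r\le r_0$ for a small $r_0(\Lambda)$, since otherwise $v=f$ or a constant $v$ works. Extend $f$ to $X$ by $x\mapsto\min_{y\in K}[f(y)+d(x,y)]$. The extension is $1$-Lipschitz. It is $\delta$-convex because $d$ is jointly convex in a CAT(0) space.

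For continuous $v$, write $v''\ge-\beta$ if the following holds along every unit-speed geodesic $\gamma$. At each interior time, $v\circ\gamma$ is touched from below by a $C^2$ function whose second derivative there is at least $-\beta$. This implies that $v(\gamma(t))+\beta t^2/2$ is convex.

**Lemma A.1.** *There are $\lambda,C>0$, depending only on $\Lambda$, such that for every $p\in K$ some continuous $v$ on $B_\lambda(p)$ satisfies $|v-f|\le Cr^2$ and $v''\ge-Cr^2$.*

*Proof.* Work in the chart at $p$, normalized linearly so that $\mathfrak g(0)=I$. Put
$$c(x,y)=\frac{d(x,y)^2}{2\lambda},\qquad Y(x,q)=\exp_x(-\lambda q^\sharp),$$
so that $Y(x,\cdot)$ inverts $y\mapsto c_x(x,y)$. Fix $\lambda$ so small that the following hold on the coordinate ball of radius $100\lambda$: Riemannian and Euclidean lengths and distances agree within a factor $2$, $c$ is smooth, and $c_{xy}$ has bounded inverse. We use $Y$ only for $|x|\le11\lambda$ and $|q|\le6$.

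Define quadratic forms
$$Q_{x,y}(\xi,\eta)=\frac{d^2}{dt^2}\Big|_{t=0}c(x+t\xi,\exp_yt\eta),\qquad F(x,y)[\xi]=\min_\eta Q_{x,y}(\xi,\eta),$$
and put $\Phi(x,q)=F(x,Y(x,q))$. The covariant Hessian satisfies $\nabla_y^2c\ge\mathfrak g/\lambda$. The minimum is therefore attained at $\eta=-(\nabla_y^2c)^{-1}c_{yx}\xi$. This linear map of $\xi$ has bounded inverse.

These bounds, and the $C^2$ norms of $c,Y,F,\Phi$, depend only on $\Lambda$. They follow from the geodesic equation and the inverse function theorem, whose operator-norm estimates do not involve the dimension.

**Step 1: inf-convolution.** For $|x|\le11\lambda$ let $h(x)=\min_y[f(y)+c(x,y)]$. Since $f$ is $1$-Lipschitz, minimizers exist and lie within distance $2\lambda$ of $x$. The function $h$ is Lipschitz, and $f-\lambda/2\le h\le f$. Choose a Borel minimizer $y(x)$ and put $q(x)=c_x(x,y(x))$. Then $Dh=q$ almost everywhere.

Test the definition of $h(x)$ at the midpoint of $y(x)$ and any $y$. The CAT(0) inequality and $\delta$-convexity give
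$$f(y)+c(x,y)\ge h(x)+\frac{d(y,y(x))^2}{4\lambda}-2\delta.\tag{1}$$
Add (1) for the pairs $(x,y(\tilde x))$ and $(\tilde x,y(x))$. Since $c_{xy}$ is bounded, $\ell=d(y(x),y(\tilde x))$ satisfies $\ell^2\le C|x-\tilde x|\ell+C\delta$. Hence
$$d(y(x),y(\tilde x))+|q(x)-q(\tilde x)|\le C(|x-\tilde x|+\sqrt\delta).\tag{2}$$

**Step 2: an inequality along coordinate lines.** Put $P(x)=F(x,y(x))=\Phi(x,q(x))$. Let $x_t=x_0+te$, with $|e|=1$, be a closed segment of length at most $2r$. Choose $\Pi\in C^{1,1}$ with $\Pi''(t)=P(x_t)[e]$ almost everywhere. For $\beta\ge0$ put
$$k(t)=h(x_t)-\Pi(t)+\beta t^2/2,$$
and let $\hat k$ be the greatest convex minorant of $k$. We claim that for $\beta=C_1r^2$, with a suitable $C_1$,
$$0\le k-\hat k\le3\delta.\tag{3}$$

Let $(a,b)$ be a component of $\{k>\hat k\}$. On it, $\hat k$ is the affine function that agrees with $k$ at $a$ and $b$. Let $y_t$, $t\in[a,b]$, be the geodesic from $y(x_a)$ to $y(x_b)$, and let $l(t)$ interpolate $f(y_a)$ and $f(y_b)$ affinely. Put
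$$\Delta(t)=d(y_t,y(x_t)),\qquad\Delta=\sup_t\Delta(t),\qquad w(t)=l(t)+c(x_t,y_t)-\Pi(t)+\beta t^2/2.$$
By (1) and $f(y_t)\le l(t)+\delta$, we have $k\le w+3\delta-\Delta(t)^2/(4\lambda)$. Also $w=k$ at $a$ and $b$, and almost everywhere
$$w''\ge F(x_t,y_t)[e]-F(x_t,y(x_t))[e]+\beta\ge\beta-C_0\Delta.$$
Therefore, on $[a,b]$,
$$0\le k-\hat k\le\tfrac12r^2(C_0\Delta-\beta)_++3\delta-\frac{\Delta(t)^2}{4\lambda}.\tag{4}$$
It follows that $\Delta^2\le C(r^2\Delta+\delta)$. So $\Delta\le C_2r^2$, with $C_2$ independent of $\beta$. Taking $C_1=C_0C_2$ in (4) proves (3).

**Step 3: mollification.** Let $\theta$ be the probability density proportional to $(1-|z|^2/r^2)_+^N$, where $N=n+3$. The derivative $\partial_e^2\theta$ has integral zero and is at least $-2Nr^{-2}\theta/(1-|z|^2/r^2)$ inside the support. A beta integral gives $\int\theta/(1-|z|^2/r^2)=1+n/(2N)$. Hence
$$\int|\partial_e^2\theta|\le(4N+2n)r^{-2}\le18nr^{-2}.$$

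Put $G=h*\theta$ on $|x|\le10\lambda$. On each line parallel to $e$, integrate $k$ against $\partial_e^2\theta(\cdot-x)$. The convex function $\hat k$ contributes a nonnegative amount. By (3) and Fubini's theorem,
$$D^2G(x)[e]\ge(P*\theta)(x)[e]-\beta-54n\delta r^{-2}\ge(P*\theta)(x)[e]-Cr^2.$$

We have $DG=q*\theta$, so (2) gives $|q(z)-DG(x)|\le Cr$ for $|z-x|\le r$. Expand $P(z)=\Phi(z,q(z))$ around $(x,DG(x))$. The linear terms average to zero against $\theta(z-x)$, and the remainder is $O(r^2)$. Similarly, $h(z)=h(x)+q(x)\cdot(z-x)+O(r^2)$ by (2). Thus
$$D^2G\ge\Phi(x,DG)-Cr^2I,\qquad|G-h|\le Cr^2.\tag{5}$$

**Step 4: undoing the inf-convolution.** For $y\in B_\lambda(p)$ put
$$v(y)=\max_{|x|\le10\lambda}[G(x)-c(x,y)].$$
The quantity $h(x)-c(x,y)$ is at least $f(y)-\lambda/2$ at $x=y$. It is at most $f(y)-3\lambda/2$ when $d(x,y)\ge3\lambda$. For small $r$, every maximizer of $G-c(\cdot,y)$ or of $h-c(\cdot,y)$ therefore has $d(x,y)<3\lambda$ and is interior.

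Let $x$ attain $v(y)$. Then $DG(x)=c_x(x,y)$, so (5) reads $D^2G(x)\ge F(x,y)-Cr^2I$. Given a unit vector $\eta$ at $y$, choose $\xi$ with $|\xi|\le C$ and $Q_{x,y}(\xi,\eta)=F(x,y)[\xi]$. The function
$$t\mapsto G(x+t\xi)-c(x+t\xi,\exp_yt\eta)$$
touches $v(\exp_yt\eta)$ from below at $t=0$. Its second derivative there is $D^2G(x)[\xi]-F(x,y)[\xi]\ge-Cr^2$. So $v''\ge-Cr^2$.

**Step 5: comparison with $f$.** Since $h(x)-c(x,y)\le f(y)$, (5) gives $v\le f+Cr^2$.

For the reverse bound, let $x$ maximize $h-c(\cdot,y)$. For a unit vector $\xi$ and small $t>0$, put $\tilde y=y(x+t\xi)$. Then
$$c(x+t\xi,\tilde y)-c(x,\tilde y)\le h(x+t\xi)-h(x)\le c(x+t\xi,y)-c(x,y).$$
Divide by $t$, let $t\downarrow0$, and use (2). As $\xi$ is arbitrary, $|q(x)-c_x(x,y)|\le C\sqrt\delta$. Applying $Y(x,\cdot)$ gives $d(y(x),y)\le C\sqrt\delta$. Hence
$$h(x)-c(x,y)=f(y(x))+c(x,y(x))-c(x,y)\ge f(y)-C\sqrt\delta,$$
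and $v\ge f-Cr^2$. □

To finish, cover $K$ by finitely many balls $B_{\lambda/8}(p_i)$ with $p_i\in K$. Let $v_i$ be given by Lemma A.1, with $|v_i-f|\le\omega:=Cr^2$. Write $|y|_i$ for the coordinate norm in the $i$th chart, and define on $K$
$$\tilde v(y)=\max\{v_i(y)-32\omega|y|_i^2/\lambda^2:\ d(y,p_i)<\lambda\}.$$
A term with $d(y,p_i)\le\lambda/8$ is at least $f(y)-3\omega$. A term with $d(y,p_i)\ge3\lambda/4$ is at most $f(y)-3.5\omega$, so it never attains the maximum. Thus $\tilde v$ is continuous, $|\tilde v-f|\le3\omega$, and $\tilde v''\ge-C'r^2$. The constant does not depend on the number of balls.

In a CAT(0) space, $d(p_1,\gamma(t))^2-t^2$ is convex along unit-speed geodesics. Therefore $v=\tilde v+C'r^2d(p_1,\cdot)^2$ is convex, and it satisfies the theorem. □

### A.2. Proof for Theorems 4.1 and 4.2

Let $X$ be the Euclidean cone over $M$. Away from the apex its metric is $dt^2+t^2\mathfrak g$. We use two facts from Bridson & Haefliger (1999, II.3.14 and I.5.10). The cone over a CAT(1) space is CAT(0), by Berestovskii's theorem. If $d(x,y)<\pi$, the geodesic from $(s,x)$ to $(t,y)$ lies in the cone over the segment $[x,y]$, and it projects onto that segment when $s,t>0$.

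Put
$$K=\{(t,x):\ t\le1,\ \ t\cos\min(d(o,x),\pi)\ge\cos R\}.$$
This is the intersection of a ball and a sublevel set of the Busemann function of the ray over $o$. So $K$ is compact and convex, and $\{1\}\times B\subset K\subset[\cos R,1]\times B$. Theorem 4.3 applies to $K$ in dimension $n+1$, with a constant depending only on $\Lambda$ and $R$.

For nonempty compact $A\subset B$, the distance to the cone over $A$ is the $1$-Lipschitz function
$$f_A(t,x)=t\sin\min(d(x,A),\pi/2).$$
On $K$ we have $|f_A-f_{A'}|\le d_H(A,A')$. Given a geodesic $\gamma:[0,1]\to K$, join the points of the cone over $A$ nearest to $\gamma(0)$ and $\gamma(1)$. The resulting geodesic lies in the cone over $JA$. Convexity of the distance gives
$$f_{JA}(\gamma(s))\le(1-s)f_A(\gamma(0))+sf_A(\gamma(1)).\tag{6}$$

**Lemma A.2.** *Let $f:K\to\mathbb R$ be $1$-Lipschitz and $\delta$-convex, with $f\ge f_A$ and $f=0$ on $\{1\}\times S$. Then every point of $\operatorname{conv}S$ is within $C\sqrt{n\delta}$ of $A$.*

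*Proof.* Choose a convex $v$ with $|v-f|\le\omega=C\sqrt{n\delta}$. The set $\{v\le\omega\}$ is convex and contains $\{1\}\times S$. Its projection to $B$ is convex, so it contains $\operatorname{conv}S$. On $\{v\le\omega\}$ we have $\pi^{-1}\cos R\cdot d(x,A)\le f_A\le2\omega$. □

By (6), $f_S$ is $\delta(S)$-convex on $K$. Lemma A.2 with $f=f_S$ and $A=S$ proves Theorem 4.1.

For Theorem 4.2, write $f_j=f_{J^jS}$ and $\eta_j=d_H(J^jS,\operatorname{conv}S)$. Fix $m\ge1$, and put
$$\delta=\eta_m/m,\qquad f=\max_{1\le j\le m}(f_{m+j}+j\delta-\eta_m).$$
Then $f$ is $1$-Lipschitz, vanishes on $\{1\}\times S$, and satisfies $f\ge f_{2m}\ge f_m-\eta_m$. So $f$ also dominates the term with $j=0$. Applying (6) to each term now shows that $f$ is $\delta$-convex. Lemma A.2 with $A=J^{2m}S$ gives
$$\eta_{2m}\le C\sqrt{n\eta_m/m}.$$
Thus $a_m=m\eta_m/n$ satisfies $a_{2m}\le2C\sqrt{a_m}$ and $a_1\le\pi$. By induction, $a_{2^j}\le\max(\pi,4C^2)$ for all $j$. Since $\eta_m$ is nonincreasing, the theorem follows. □

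### A.3. Proof for Theorem 4.4

From now on, constants $c,C>0$ may depend on $M$ and $B$.

By Schur's theorem, the sectional curvatures at some interior point $p$ of $B$ are not all equal. Hence for some unit vector $e$ at $p$, the operator $\mathrm{Rm}(\cdot,e)e$ is not scalar on $e^\perp$. We can therefore choose normal coordinates $(x,z)$ at $p$, with $x=(x_1,x')\in\mathbb R\times\mathbb R^{n-2}$, such that
$$\langle\mathrm{Rm}(\partial_2,\partial_1)\partial_1,\partial_z\rangle_p\ne0.\tag{7}$$

**Graphs.** For a function $u(x)$, let $A[u](\xi,\xi)$ be the Riemannian Hessian of $u(x)-z$ at $(x,u(x))$, evaluated on $V=(\xi,Du\cdot\xi)$. Then
$$A[u](\xi,\xi)=D^2u(\xi,\xi)+\Gamma^z(V,V)-\sum_i\partial_iu\,\Gamma^i(V,V).$$
We write this as $A[u]=D^2u+H(x,u,Du)$. Since the Christoffel symbols vanish at $p$, we have $H(0,0,\cdot)=0$.

Let $A'$ be the block of $A$ in the variables $x'$, and let $a=(A_{j1})_{j\ge2}$. When $A'$ is invertible, put $E=-(A')^{-1}a$ and $\sigma=A_{11}-a\cdot(A')^{-1}a$. Then
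$$A(\xi,\xi)=\sigma\xi_1^2+A'(\xi'-\xi_1E,\ \xi'-\xi_1E).\tag{8}$$

Along a unit-speed geodesic $(x(t),z(t))$ near $p$, the depth $h=u(x)-z$ satisfies
$$\ddot h=A[u](\dot x,\dot x)+\beta_1(t)\dot h+\beta_0(t)h.\tag{9}$$
This follows by substituting $z=u-h$ and $\dot z=Du\cdot\dot x-\dot h$ in the geodesic equation. The coefficients $\beta_0,\beta_1$ are bounded in terms of $\|u\|_{C^1}$.

**Lemma A.3.** *There is a smooth $u=\frac12|x'|^2+O(|x|^3)$ such that $\sigma[u]$ vanishes to infinite order at $0$. If $\mathfrak g$ is analytic, $\sigma[u]=0$ near $0$. Moreover $A'(0)=I$, $E(0)=0$, and $b:=\partial_1E(0)\ne0$.*

*Proof.* The equation $\sigma[u]=0$ expresses $\partial_1^2u$ through $x$, $u$, $Du$ and the other second derivatives. Prescribe $u(0,x')=\frac12|x'|^2$ and $\partial_1u(0,x')=0$. In the analytic case, the Cauchy–Kovalevskaya theorem gives a solution. In the smooth case, the equation determines a formal Taylor series, and Borel's lemma realizes it.

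At $0$ we have $A'=I$, $a=0$ and $A_{11}=0$. Also $\partial_2A_{11}(0)=\partial_2\sigma(0)=0$. Hence
$$b_2=(\partial_2A_{11}-\partial_1A_{21})(0)=(\partial_2\Gamma^z_{11}-\partial_1\Gamma^z_{21})(p),$$
because the third derivatives of $u$ cancel. This is the quantity in (7). □

Fix this $u$. For small $\rho>0$ put $\tau=\sup_{|x|\le10\rho}|\sigma[u]|$. Then $\tau=O(\rho^N)$ for every $N$, and $\tau=0$ in the analytic case.

**Lemma A.4.** *Let $P(x)$ be a polynomial of degree at most two with coefficients bounded by $\omega\le\rho$, and put $U=u+P-z$. Let $V$ be tangent to $\{U=0\}$ at a point $y$ with $|x(y)|\le\rho$, and let $|V|\le8\rho$. For small $\rho$,*
$$U(\exp_yV)\ge c|V|^4-C(\omega+\tau)|V|^2\ge-C'(\omega+\tau)^2.$$

*Proof.* First let $P=0$. Follow the unit-speed geodesic in direction $V$, so that $h(0)=\dot h(0)=0$. By (9) and variation of constants,
$$h(t)=\int_0^t\mathcal G(t,s)\,A[u](\dot x(s),\dot x(s))\,ds,\qquad\tfrac12(t-s)\le\mathcal G(t,s)\le2(t-s).$$
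Put $\zeta=\dot x'-\dot x_1E(x)$. By (8), $A[u](\dot x,\dot x)\ge\frac12|\zeta|^2-2\tau$. Since $\ddot x=O(\rho)$,
$$\dot\zeta=-\dot x_1\,DE(0)\dot x+O(\rho).$$

Fix a small $c_0>0$. If $|\zeta(0)|\ge c_0$, then $|\zeta|\ge c_0/2$ on $[0,8\rho]$. Otherwise $\dot x=\pm e_1+O(c_0+\rho)$, because $E$ and $\dot z$ are $O(\rho)$. Then $\dot\zeta=-b+O(c_0+\rho)$, so the component of $\zeta$ along $-b$ increases at rate at least $|b|/2$. In both cases $\int_0^t(t-s)|\zeta|^2ds\ge ct^4$. This proves the claim for $P=0$.

In general, the depth along the tangent geodesic is a smooth function of $t$, the initial point $x$, the initial direction in $x$, and the coefficients of $P$. It vanishes with its first $t$-derivative at $t=0$. So it differs from its value at $P=0$ by at most $C\omega t^2$. □

**A convex container.** Use the rescaled variables $s=x_1/\rho$ and $w=x'/\rho^2$. Put
$$\mathbb D=\{s^2+|w|^2\le1\},\qquad\chi=s^2+|w|^2+(z/\rho^2-\tfrac12)^2,\qquad W=\{\chi\le1\}.$$
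For small $\rho$, the set $W$ lies in $B$ and has diameter at most $3\rho$.

It is also convex. A shortest geodesic $[0,1]\to M$ with ends in $W$ has coordinate acceleration $O(\rho^3)$. It stays within $O(\rho^3)$ of the straight segment, and hence in $\{\chi\le4\}$. On that set the Christoffel symbols in the coordinates $(s,w,z/\rho^2)$ are $O(\rho)$, so $\chi$ is convex there.

**Perturbations.** Call $\epsilon>0$ *admissible* if $\tau\rho^{-3}\le\epsilon\le\rho^5$. For a continuous function $\phi$ on $\mathbb D$ put
$$u_\phi=u+\epsilon\rho^4\phi(s,w),\qquad T[\phi]=T_\epsilon[\phi]=W\cap\{z\ge u_\phi(x)\}.$$
Over $\mathbb D$ we have $u_\phi=O(\rho^3)$, so these graphs lie well below the center of $W$.

The derivative of $\sigma$ with respect to $A$ is evaluation on the vector $(1,E)$. Over $\mathbb D$ we have $E=\rho sb+O(\rho^2)$, and the derivative of $H$ in its last argument is $O(\rho)$. The perturbation $\epsilon\rho^4\phi$ has gradient $O(\epsilon\rho^2)$ and Hessian $O(\epsilon)$ in $x$. Since $\tau$ and $\epsilon^2$ are at most $\epsilon\rho^3$, Taylor's formula gives
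$$\sigma[u_\phi]=\epsilon\rho^2\big(L\phi+O(\rho)\big),\qquad A'[u_\phi]=I+O(\rho),\tag{10}$$
where
$$L\phi=\phi_{ss}+2s\,b\cdot\phi_{sw}+s^2\phi_{ww}(b,b).$$
The errors are uniform over admissible $\epsilon$ and bounded subsets of $C^2(\mathbb D)$.

Put $\psi=\frac14-s^2-|w|^2$ and $\psi_+=\max(\psi,0)$. Note that $L\psi\le-2$.

**Lemma A.5.** *For small $\rho$ and admissible $\epsilon$, $\ T[\psi_+/4]\subset\overline{\operatorname{conv}}\,T[\psi_+]$.*

*Proof.* Let $\mathcal K$ be this closed hull. For $0\le\alpha\le1$ put
$$\Omega_\alpha=\{s^2+|w|^2\le\tfrac14,\ \ u_{\psi/4+\alpha}\le z\le\rho^2/2\}\subset\operatorname{int}W.$$
Then $\Omega_1\subset T[\psi_+]$. Let $\alpha\ge0$ be least with $\Omega_\alpha\subset\mathcal K$, and suppose $\alpha>0$. Consider a point $y$ of the bottom graph of $\Omega_\alpha$.

If $\psi=0$ at $y$, then $y$ is interior to $T[\psi_+]$. Otherwise, we use that $\sigma[u_{\psi/4+\alpha}]<0$ by (10). By (8) and (9), some geodesic tangent to the graph at $y$ lies in the interior of $\Omega_\alpha$ on both sides of $y$. A point between two interior points of a convex set is interior.

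The whole bottom graph is therefore interior to $\mathcal K$. By compactness $\alpha$ can be decreased, which is a contradiction. So $\Omega_0\subset\mathcal K$, and $T[\psi_+/4]=T[\psi_+]\cup\Omega_0$. □

**Lemma A.6.** *There is $C_1$ such that for small $\rho$, admissible $\epsilon$ and $0\le\alpha\le1$,*
$$\operatorname{Bar}T[\psi-\alpha]\subset T[\psi-\alpha-C_1\epsilon\rho^{-4}].$$

*Proof.* Let $y\in\operatorname{Bar}T[\psi-\alpha]\subset W$ have depth $\mu=u_{\psi-\alpha}(x(y))-z(y)>0$. Then $\mu=O(\rho^2)$, and we must show $\mu\le C_1\epsilon^2$.

The polynomial $P=\epsilon\rho^4(\psi-\alpha)-\mu$ has coefficients at most $\epsilon+\mu$ in $x$. The function $U=u+P-z$ vanishes at $y$ and is at most $-\mu$ on $T[\psi-\alpha]$.

Since $0\in\operatorname{conv}(\log_yT[\psi-\alpha])$, some $\tilde y\in T[\psi-\alpha]$ has $\nu:=dU(\log_y\tilde y)\ge0$. Then $\log_y\tilde y=V-\nu\partial_z$, where $dU(V)=0$ and $|V|\le8\rho$. On the ball of radius $8\rho$ in $T_yM$, the derivative of $U\circ\exp_y$ in the direction $\partial_z$ is $-1+O(\rho)<0$. Lemma A.4 and $\tau\le\epsilon$ give
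$$-\mu\ge U(\tilde y)\ge U(\exp_yV)\ge-C(\epsilon^2+\mu^2).$$
For small $\rho$ we have $C\mu\le\frac12$, so $\mu\le2C\epsilon^2$. □

We now complete the proof. Given $t\in(0,1]$, take $\epsilon=\rho^5t$, and assume for the moment that it is admissible. Put
$$S_t=T_\epsilon[\psi],\qquad y_\epsilon=(0,\epsilon\rho^4/16).$$
Since $T[\psi_+]\subset S_t$, Lemma A.5 gives $y_\epsilon\in\overline{\operatorname{conv}}\,S_t$.

By Lemma A.6, a point of $\operatorname{Bar}S_t\setminus S_t$ reaches the graph of $u_\psi$ after increasing $z$ by at most $C_1\epsilon^2$. This motion decreases $\chi$, so it stays in $W$. Hence $\delta_{\rm bar}(S_t)\le2C_1\epsilon^2\le t^2$ for small $\rho$.

If $m\le1/t$, then $mC_1\epsilon\rho^{-4}\le C_1\rho\le\frac18$. Iterating Lemma A.6 gives $\operatorname{Bar}^mS_t\subset T[\psi-\frac18]$. The function $u_{\psi-1/8}-z$ is $2$-Lipschitz on $W$ and equals $\epsilon\rho^4/16$ at $y_\epsilon$. Therefore
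$$d(y_\epsilon,\operatorname{Bar}^mS_t)\ge\rho^9t/32.\tag{11}$$

In the analytic case, fix a small $\rho$. Every $\epsilon\le\rho^5$ is admissible, and (11) gives the first claim of (i). For the second, take $S_*=T_{\rho^5}[\psi_+]$. Since $T_\epsilon[\psi_+/4]=T_{\epsilon/4}[\psi_+]$, repeated use of Lemma A.5 shows that $\overline{\operatorname{conv}}\,S_*$ contains every $y_\epsilon$ with $\epsilon\le\rho^5$. Also $S_*\subset S_t$ for all $t$. Now apply (11) with $t=1/m$.

In the smooth case, take $\rho=t^{\gamma/10}$. For small $t$, $\epsilon$ is admissible because $\tau$ decays faster than any power of $\rho$. Also $\rho^9t/32\ge t^{1+\gamma}$. This proves (ii). □

### A.4. Proof for Theorem 4.5

We keep the notation of Section A.3. In the variables $(s,\tilde w)$, where $\tilde w=w-s^2b/2$, the operator $L$ becomes the heat operator $\partial_s^2-b\cdot\partial_{\tilde w}$. For $\lambda\in\mathbb R$ and $\nu\perp b$, it annihilates
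$$\exp\big(\lambda s+\lambda^2\,b\cdot\tilde w/|b|^2+\lambda^3\,\nu\cdot\tilde w\big).$$

Linear combinations of these functions take arbitrary values on any finite set of distinct points. Indeed, for a generic $\nu\perp b$, the exponents at those points are distinct polynomials in $\lambda$ without constant term. Their exponentials are linearly independent, as one sees by letting $\lambda\to\infty$.

Take any $k$ points of $\mathbb D$. Choose a solution of $L\phi_0=0$ that equals $\frac18$ at the origin and $-2$ at each of the given points other than the origin. Then $\phi=\phi_0+s^2$ satisfies
$$L\phi=2,\qquad\phi(0)=\tfrac18,\qquad\phi<\psi\ \text{ at all $k$ points}.$$
The last condition is open in the $k$-tuple. Since $\mathbb D^k$ is compact, finitely many such functions $\phi_1,\dots,\phi_N$ serve all $k$-tuples. They do not depend on $\rho$.

Now take $\rho$ small, depending on these functions, and put $\epsilon=\rho^5$. By (8) and (10), each $A[u_{\phi_j}]$ is positive definite over $\mathbb D$. A shortest geodesic with ends in $T[\phi_j]$ stays in $W$ and has length at most $3\rho$. By (9) and the maximum principle on short intervals, its depth is nonpositive throughout. So each $T[\phi_j]$ is closed and convex.

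Any $k$ points of $S=T[\psi]$ lie in some $T[\phi_j]$, and so does their closed hull. The closed set $\bigcup_jT[\phi_j]$ misses $y_\epsilon$, because $\frac1{16}<\frac18$. But $y_\epsilon\in\overline{\operatorname{conv}}\,S$ by Lemma A.5. Any point of $\operatorname{conv}S$ close enough to $y_\epsilon$ has the required property. □

### A.5. Proof for Corollary 4.6

Suppose the curvature is constant on $B$. Then $B$ is isometric to a ball in a model space, smaller than a hemisphere in the spherical case. The Euclidean, gnomonic or Klein chart is bi-Lipschitz on $B$ and maps geodesics to straight segments. Carathéodory's theorem gives statement 4 with $k=n+1$.

It also gives $J^mS=\operatorname{conv}S$ once $2^m\ge n+1$, which implies statement 3. In Euclidean space $J$ does not increase Hausdorff distances, so $d_H(S,J^mS)\le m\,d_H(S,JS)$. This gives statement 2 with $\alpha=1$.

If the curvature is not constant, Theorem 4.4(ii) with small $\gamma$ rules out statements 2 and 3, and Theorem 4.5 rules out statement 4. □
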